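# Static and Interactive Certificates for ω-regular Queries with Many Objectives in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certificates let the user of a probabilistic model checker confirm its verdict without trusting the tool. Baier, Chau, Drobitko, Jantsch and Klüppelholz gave sound and complete certificates for multi-objective ω-regular queries in Markov decision processes (MDPs). Their size is linear in the product of the MDP with the property automata, times a factor that is exponential in the number $k$ of objectives. We make this factor polynomial, using interaction for universal queries. Existential queries receive ordinary certificates with $O(kn)$ entries, where $n$ is the number of product states. Universal queries receive *interactive* certificates. Their randomized checker has one-sided error, and its number of operations is near-linear in the product and polynomial in $k$. No cryptographic assumption is used, and the prover's work remains exponential in $k$. We also shrink the non-interactive certificates for universal queries. For deterministic parity or Streett automata with $a_i$ states, the factor over the full product becomes $\prod_i(1+1/a_i)$.

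## 1 Introduction

Probabilistic model checkers are large programs, and their answers are used to justify the design of critical systems. It is therefore desirable that each answer comes with a *certificate* that a separate program can validate. This is most useful when validation is much cheaper than solving the problem again.

A *multi-objective query* on an MDP places probability thresholds on $k$ properties at once [10,11]. A $(\exists,\land)$-query asks for one scheduler that meets all thresholds. Its dual, a $(\forall,\lor)$-query, states that every scheduler meets at least one. Baier et al. [3, Theorem 2] proved that both types have sound and complete certificates when the properties are ω-regular. These certificates are linear in the product MDP and exponential in $k$. The universal ones contain a decomposition into maximal end components for every combination of Rabin pairs that has to be excluded. Baier et al. also show that the underlying question on end components is NP-complete, so that short certificates for its negative answers would imply $\mathsf{NP}=\mathsf{coNP}$.

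This paper reduces the dependence on $k$ and keeps the dependence on the product MDP linear, up to logarithmic factors. The complexity barrier does not concern existential queries. For universal queries it concerns *static* certificates, which are written once and checked deterministically, and we pass it by letting the checker ask random questions. The difficulty is to do so without making either party much slower on large models. Our solution rests on a certificate for the absence of end components that is *unique* and can be checked in near-linear time. Uniqueness allows exponentially many such certificates to be verified together without being sent.

The table compares certificate sizes, counting a number as one entry. The product MDP has $n$ states and $m$ transitions, and $L$ is the length of its encoding together with the query. The $i$th Rabin property has $p_i$ pairs, which form $w_i\le p_i$ chains (Section 2). A parity property has $w_i=1$. In the last row, the original MDP has $n_0$ states and the $i$th automaton has $a_i$ states.

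| Query | Baier et al. [3] | This paper |
|---|---|---|
| $(\exists,\land)$, static | $O(2^k m)$ | $O(kn)$ |
| $(\forall,\lor)$, interactive | not considered | $L\cdot\mathrm{poly}(k,\log L)$ |
| $(\forall,\lor)$, static | $O(n\prod_i(1+p_i))$ | $O(n\prod_i(1+w_i))$ |
| $(\forall,\lor)$, static, parity automata | $O(n_0\prod_i a_i(1+p_i))$ | $O(n_0\prod_i(1+a_i))$ |

All proofs are given in the appendix. The certificates have not been implemented.

**Contributions.**

- We certify the absence of an end component satisfying a Streett property by a single ordering of the states, which has a unique canonical form (Section 4).
- We give static certificates with the sizes shown above (Theorems 1 and 2). They handle arbitrary disjunctions of Streett properties and mixed strict and non-strict thresholds.
- We show that lowering the base $1+w$ of the static checking time, in any certificate format, would give exponentially faster nondeterministic proofs of circuit unsatisfiability (Theorem 3).
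- We give interactive certificates for universal queries (Theorem 4). The number of rounds does not depend on the MDP. Given the canonical static certificate, the prover answers all questions within a factor $\mathrm{poly}(k,\log L)$ of our time bound for checking that certificate.

**Related work.** *Multi-objective queries* were reduced to linear programming in [10,11], and Lemmas 2 and 3 are variants of that reduction. Counting the nonzero entries of a basic solution is a standard device for constrained MDPs [2]. Our existential certificate applies it to the end components listed in [3]. Gerlach et al. [13] prove NP-completeness for related queries that compare sums of Büchi probabilities.

*Farkas certificates* were introduced for reachability in [12,16] and extended to several objectives in [4]. *Fixed-point certificates* [6] cover single reachability and reward objectives, and complete *supermartingale certificates* for ω-regular properties appear in [1]. We know of no earlier improvement of the size bound of [3].

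*Streett emptiness* is classically decided by repeatedly deleting states that violate a pair in their component. See [5] for near-linear randomized algorithms on MDPs, and [17] for related progress measures on graphs. Our orderings record such deletions and are checked with an algorithm of Tarjan [24].

*Interactive certification* has been developed for BDD-based reasoning and CTL model checking [7,9]. General results do not give our bounds directly. The protocol of [18], applied to a SAT encoding with one variable per state, has a prover that is exponential in $n$. The number of rounds in [14] grows with the depth of the computation. We adapt batch verification for statements with unique witnesses. The use of checksums and repeated halving is due to Reingold, Rothblum and Rothblum [20], and folding after a random affine map is due to Rothblum and Rothblum [21]. We include a full proof because we need implicitly given instances and costs that are near-linear in the circuit size for both parties.

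## 2 Preliminaries

**Notation.** Let $[k]=\{1,\dots,k\}$ and $z(I)=\sum_{i\in I}z_i$. An *operation* is a step of a random-access machine with words of logarithmic length, or an arithmetic operation or comparison on rationals. *Time* counts machine steps only. The notation $\tilde O$ hides polylogarithmic factors.

**Markov decision process.** An MDP $\mathcal M=(S,Act,\bar s,\mathbf P)$ has $n$ states, $m$ transitions with positive rational probabilities, and an enabled action in every state. We write $\mathrm{Post}(s,a)$ for the support of $\mathbf P(s,a,\cdot)$. Schedulers $\mathfrak S$ may use history and randomization. They induce measures $\Pr^{\mathfrak S}_s$ on paths, and we omit $s$ when $s=\bar s$.

An enabled pair $(s,a)$ is *internal* to $X\subseteq S$ if $\{s\}\cup\mathrm{Post}(s,a)\subseteq X$. The graph $\mathcal G_X$ on $X$ has an edge $s\to t$ whenever $t\in\mathrm{Post}(s,a)$ for an internal pair $(s,a)$. A nonempty set $C$ is an *end component* (EC) if each of its states has an internal action and $\mathcal G_C$ is strongly connected. Maximal ECs (MECs) are pairwise disjoint. Under every scheduler, the set $\inf$ of states visited infinitely often is almost surely an EC [22].

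**Objectives.** A *Streett property* $T$ is a set of pairs $(R,G)$ of state sets. A set $C$ satisfies $T$ if $C\cap R\neq\emptyset$ implies $C\cap G\neq\emptyset$ for every pair. A *Rabin property* is a set of pairs $(F,E)$, and $C$ satisfies it if $C\cap F\ne\emptyset$ and $C\subseteq E$ for some pair. A path satisfies a property if its set $\inf$ does. Rabin pairs form a *chain* if their sets $E$ are totally ordered by inclusion. A parity property is a single chain. The following fact is standard.

**Lemma 1.** *A Rabin property whose pairs are partitioned into $w$ chains is a disjunction of $w$ Streett properties, with at most twice as many pairs in total.*

Accordingly, our objectives have the form
$$\varphi_i=T_{i,1}\lor\dots\lor T_{i,w_i}\qquad(i\in[k],\ w_i\ge1)$$
with nonempty Streett properties $T_{i,j}$. Let $I(C)$ be the set of $i$ such that $C$ satisfies $\varphi_i$.

A *selection* is a vector $j\in\prod_i\{0,\dots,w_i\}$. It determines the set $I(j)=\{i\mid j_i\neq0\}$ and the Streett property $T_j=\bigcup_{i\in I(j)}T_{i,j_i}$. The number of selections is
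$$W=\prod_{i=1}^k(1+w_i).$$
If $C$ satisfies $T_j$, then $I(j)\subseteq I(C)$. Conversely, every $C$ satisfies $T_j$ for some $j$ with $I(j)=I(C)$.

**Multi-objective query.** For rationals $\lambda_i\in[0,1]$ and relations $\triangleright_i\in\{\ge,>\}$ we consider
$$\Psi=\exists\mathfrak S.\bigwedge_{i=1}^k\Pr\nolimits^{\mathfrak S}(\varphi_i)\triangleright_i\lambda_i,\qquad \Phi=\forall\mathfrak S.\bigvee_{i=1}^k\Pr\nolimits^{\mathfrak S}(\neg\varphi_i)\triangleright_i\lambda_i .$$
These include the Rabin and Streett queries of [3]. An index $i$ is *strict* if $\triangleright_i$ is $>$. Let $d$ be the total number of Streett pairs. Let $L$ be the encoding length of $\mathcal M$ and the query, with state sets written as bit vectors. Thus $m\le L$ and $nk\le nd\le L$.

## 3 Overview

The certificates of [3] first classify the MECs by the sets of objectives achievable in them, and then certify a reachability query in a quotient. We work directly on $\mathcal M$ and use two dual characterizations.

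**Existential queries.** A *stop* is a pair $(s,C)$ such that $C$ is an EC and some EC contains $\{s\}\cup C$. A *flow* $y$ assigns nonnegative numbers to enabled pairs and stops so that, for all $s\in S$,
$$\sum_a y(s,a)+\sum_C y(s,C)=[s=\bar s]+\sum_{(t,a)}y(t,a)\,\mathbf P(t,a,s).\tag{1}$$
Put $\mathrm{val}_i(y)=\sum_{(s,C):\,i\in I(C)}y(s,C)$. Fix one state in each MEC, and let $\mathrm{root}(C)$ be the fixed state of the MEC containing $C$. A flow is *rooted* if it uses only stops $(\mathrm{root}(C),C)$.

**Lemma 2.** *For every flow $y$ there is a scheduler with $\Pr^{\mathfrak S}(\varphi_i)=\mathrm{val}_i(y)$ for all $i$. For every scheduler there is a rooted flow with this property.*

The system (1) may have exponentially many variables, but it has only $n$ equations. A certificate therefore needs to name only a few stops.

**Universal queries.** A vector $x\in\mathbb R^S$ is *superharmonic* if $x(s)\ge\sum_t\mathbf P(s,a,t)\,x(t)$ for all enabled $(s,a)$. Such a vector takes a single value $x(C)$ on each EC $C$ (Lemma A.1). A *bound* is a pair $(x,z)\in\mathbb N^S\times\mathbb N^k$ such that $x$ is superharmonic and the number
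$$\Delta=\sum_{i=1}^k z_i(1-\lambda_i)-x(\bar s)$$
satisfies either $\Delta>0$, or $\Delta=0$ and $z_i>0$ for some non-strict $i$.

**Lemma 3.** *$\mathcal M\models\Phi$ if and only if there is a bound $(x,z)$ with*
$$x(C)\ge z(I(C))\quad\text{for every EC }C.\tag{2}$$
*The entries of $x$ and $z$ can be chosen to have $O(L\log L)$ bits.*

Intuitively, $z$ weighs the objectives, and $x(s)$ is an upper bound on the expected weight that can be collected from $s$. Whether $(x,z)$ is a bound is decided with $O(L)$ operations. The remaining task is to certify (2).

## 4 Certificates for End Components

To certify that a set $C$ is an EC we use the *EC certificates* of [16], restated in [3, Lemma 1]. They give the distances in $\mathcal G_C$ to and from one state, and so have $2|C|$ entries. They are validated, together with the existence of internal actions, by scanning the transitions of the states in $C$.

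For absence, fix $U\subseteq S$, a Streett property $T$ with at most $d$ pairs, and a numbering of $S$.

**Definition 1 (Elimination order).** A state $u\in X$ is *removable from $X$* if

1. $u$ has no action internal to $X$, or
2. for some $(R,G)\in T$, we have $u\in R$ and the strongly connected component (SCC) of $u$ in $\mathcal G_X$ is disjoint from $G$.

An *elimination order* for $(U,T)$ is an enumeration $u_1,\dots,u_h$ of $U$ in which every $u_t$ is removable from $X_t=\{u_t,\dots,u_h\}$. It is *canonical* if every $u_t$ is the least state removable from $X_t$.

**Proposition 1.** *The following are equivalent.*

1. *No EC $C\subseteq U$ satisfies $T$.*
2. *There is an elimination order for $(U,T)$.*
3. *There is exactly one canonical elimination order for $(U,T)$.*

*Whether a sequence is an elimination order, and whether it is canonical, can be decided deterministically in time $\tilde O(m+nd)$.*

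The checker knows all deletions in advance, so it can compute the SCCs of all graphs $\mathcal G_{X_t}$ at once. The canonical order itself can be produced greedily with at most $n$ SCC decompositions.

*Example 1.* The running example of [3] has an EC $U=\{s_1,s_2\}$ with moves $s_1\to s_2$, $s_2\to s_1$ and $s_2\to s_2$. The pairs $(S,\{s_1\})$ and $(\{s_1\},\emptyset)$ require that $s_1$ is visited both infinitely and finitely often. The canonical order is $s_1,s_2$. The second pair removes $s_1$, after which the first pair removes $s_2$.

## 5 Static Certificates for Multi-objective Queries

**Definition 2 ($(\exists,\land)$-certificate).** A certificate for $\Psi$ consists of

1. a list of state sets, each with an EC certificate;
2. a list of stops $(s,C)$, each pointing to listed sets $C$ and $D$ with $\{s\}\cup C\subseteq D$;
3. the nonzero entries of a flow $y$ that uses only listed stops and satisfies $\mathrm{val}_i(y)\triangleright_i\lambda_i$ for all $i$.

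**Definition 3 ($(\forall,\lor)$-certificate).** A certificate for $\Phi$ consists of

1. a bound $(x,z)$;
2. for each selection $j$, an elimination order for $(U_j,T_j)$, where $U_j=\{s\mid x(s)<z(I(j))\}$.

**Theorem 1 (Soundness and completeness).**

1. *$\mathcal M\models\Psi$ if and only if there is a $(\exists,\land)$-certificate. In that case there is one with $O(kn)$ entries, which is checked with $O(kL)$ operations.*
2. *$\mathcal M\models\Phi$ if and only if there is a $(\forall,\lor)$-certificate. It has $O(nW)$ entries and is checked with $W\cdot\tilde O(L)$ operations.*

*In both cases the entries can be chosen to have length polynomial in $L$.*

For parity and Streett objectives we have $W=2^k$, regardless of the number of priorities or pairs.

**Products with automata.** Suppose the objectives are given by complete deterministic automata $\mathcal A_1,\dots,\mathcal A_k$ reading the states of an MDP $\mathcal N$ with $n_0$ states and $m_0$ transitions. Let $\mathcal A_i$ have $a_i$ states, and let its acceptance condition be a disjunction of $w_i$ Streett conditions. Write $\mathcal M_I$ for the reachable part of $\mathcal N\times\prod_{i\in I}\mathcal A_i$. Let $\mathcal M=\mathcal M_{[k]}$, and let $\pi_I$ be the projection of $\mathcal M$ onto $\mathcal M_I$.

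An automaton that is not selected need not be tracked. Define
$$x_I(v)=\min\{x(s)\mid\pi_I(s)=v\}.$$
A *projected certificate* consists of a bound $(x,z)$ and one elimination order for each selection $j$. With $I=I(j)$, this order is taken in $\mathcal M_I$, for the set $\{v\mid x_I(v)<z(I)\}$ and the property $T_j$.

**Theorem 2.** *In this setting, $\mathcal M\models\Phi$ if and only if there is a projected certificate. Its number of entries is*
$$O\Bigl(\min\Bigl\{nW,\ n_0\prod_{i=1}^k(1+w_ia_i)\Bigr\}\Bigr),$$
*and it is checked with $\tilde O\bigl(d\,m_0\prod_i(1+w_ia_i)\bigr)$ operations.*

For parity or Streett automata, the second term exceeds the number $n_0\prod_i a_i$ of states of the full product by the factor $\prod_i(1+1/a_i)$. This factor is at most $e$ if every automaton has at least $k$ states.

**Limits of static certificates.** The next result is evidence that the factor $W$ in Theorem 1 is the right one. Its proof encodes blocks of variables by words of constant weight, in the manner of Cygan et al. [8].

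**Theorem 3.** *Fix $w\ge1$ and $\gamma\in(0,1)$, and consider $(\forall,\lor)$-queries in which every $\varphi_i$ is a Rabin property with at most $w$ pairs. Suppose that a sound deterministic checker accepts some certificate of every true query in time $(1+w)^{(1-\gamma)k}\,\mathrm{poly}(L)$. Then unsatisfiability of Boolean circuits of size $g$ with $N$ inputs is in nondeterministic time $2^{(1-\gamma/2)N}\,\mathrm{poly}(g)$.*

By a theorem of Williams [25], such an algorithm implies $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$. Theorem 3 is an implication and not an unconditional lower bound. It does not appeal to the exponential time hypothesis, refutations of which were announced in 2026 (see [19]).

## 6 Interactive Certificates for Universal Queries

In an *interactive certificate*, the model checker acts as a prover and exchanges messages with a randomized checker. In our protocol the checker's messages are public random choices. We use the following form of batch verification, adapted from [20,21].

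**Lemma 4 (Batch verification).** *Let $\Gamma(j,\xi)$ be a Boolean circuit of size $g$ such that each $j\in\{0,1\}^\ell$ has at most one witness $\xi$ with $\Gamma(j,\xi)=1$. There is a protocol with $O(\ell^2)$ rounds and checker time $g\cdot\mathrm{poly}(\ell,\log g)$ such that:*

1. *If every $j$ has a witness, a prover holding these witnesses makes the checker accept with probability $1$, in time $2^\ell g\cdot\mathrm{poly}(\ell,\log g)$.*
2. *Otherwise, every prover is rejected with probability at least $1/2$.*

The witnesses will be canonical elimination orders. The vector $x$ may contain $n$ long numbers, so we keep it out of the circuit by replacing each $x(s)$ with a subset sum of $z$.

**Definition 4 (Interactive $(\forall,\lor)$-certificate).**

1. The prover sends $(x,z)$ and a set $I_s\subseteq[k]$ for every state $s$. The checker verifies that $(x,z)$ is a bound within the length limit of Lemma 3, and that $z(I_s)\le x(s)$ for all $s$. It then sorts the states by $z(I_s)$.
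2. Using Lemma 4, the prover shows that $(U'_j,T_j)$ has a canonical elimination order for every selection $j$, where $U'_j=\{s\mid z(I_s)<z(I(j))\}$.

**Theorem 4 (Interactive soundness and completeness).**

1. *If $\mathcal M\models\Phi$, the honest prover makes the checker accept with probability $1$.*
2. *If $\mathcal M\not\models\Phi$, every prover is rejected with probability at least $1/2$, whatever its computational power.*
3. *Step 1 transmits $n+k$ integers and $nk$ bits, and costs the checker $\tilde O(L)$ operations. Step 2 has $O(\log^2W)$ rounds. Its communication in bits and its checker time are $L\cdot\mathrm{poly}(k,\log L)$.*
4. *Given the canonical elimination orders of Definition 3, the honest prover carries out Step 2 in time $W\cdot L\cdot\mathrm{poly}(k,\log L)$.*

Repeating Step 2 sequentially $t$ times lowers the error to $2^{-t}$. For parity and Streett objectives, one execution has $O(k^2)$ rounds.

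## 7 Conclusion

The factor exponential in $k$ in the certificates of [3] can be replaced by a polynomial one, statically for existential queries and interactively for universal queries. Static universal certificates can be made to depend on chains instead of pairs, and each selection needs only the automata it mentions. The product MDP itself and the prover's work can still be exponential in $k$. Our checkers are also more involved than those of [3]. Experiments are needed to find the number of objectives at which interaction pays off.

## References

1. Abate, A., Giacobbe, M., Ichtchenko, S., Roy, D.: Complete ω-regular supermartingale certificates. arXiv:2605.21134 (2026)
2. Altman, E.: Constrained Markov Decision Processes. Chapman & Hall/CRC (1999)
3. Baier, C., Chau, C., Drobitko, V., Jantsch, S., Klüppelholz, S.: Certificates and witnesses for multi-objective ω-regular queries in Markov decision processes. arXiv:2508.17859 (2025)
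4. Baier, C., Chau, C., Klüppelholz, S.: Certificates and witnesses for multi-objective queries in Markov decision processes. QEST+FORMATS (2024)
5. Chatterjee, K., Dvořák, W., Henzinger, M., Svozil, A.: Near-linear time algorithms for Streett objectives in graphs and MDPs. CONCUR (2019)
6. Chatterjee, K., Quatmann, T., Schäffeler, M., Weininger, M., Winkler, T., Zilken, D.: Fixed point certificates for reachability and expected rewards in MDPs. TACAS (2025)
7. Couillard, E., Czerner, P., Esparza, J., Majumdar, R.: Making IP=PSPACE practical: efficient interactive protocols for BDD algorithms. CAV (2023)
8. Cygan, M., et al.: On problems as hard as CNF-SAT. ACM Trans. Algorithms 12(3) (2016)
9. Czerner, P., Esparza, J., Winslow, K.: iSMC: a BDD-based symbolic model checker with interactive certification. arXiv:2605.03705 (2026)
10. Etessami, K., Kwiatkowska, M., Vardi, M.Y., Yannakakis, M.: Multi-objective model checking of Markov decision processes. Log. Methods Comput. Sci. 4(4) (2008)
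11. Forejt, V., Kwiatkowska, M., Norman, G., Parker, D., Qu, H.: Quantitative multi-objective verification for probabilistic systems. TACAS (2011)
12. Funke, F., Jantsch, S., Baier, C.: Farkas certificates and minimal witnesses for probabilistic reachability constraints. TACAS (2020)
13. Gerlach, L., Winkler, T., Ábrahám, E., Bonakdarpour, B., Junges, S.: Tractable hyperproperties for MDPs. arXiv:2604.06859 (2026)
14. Goldwasser, S., Kalai, Y.T., Rothblum, G.N.: Delegating computation: interactive proofs for muggles. J. ACM 62(4) (2015)
15. Gurevich, Y., Shelah, S.: Nearly linear time. Logic at Botik (1989)
16. Jantsch, S.: Certificates and Witnesses for Probabilistic Model Checking. PhD thesis, TU Dresden (2022)
17. Klarlund, N., Kozen, D.: Rabin measures and their applications to fairness and automata theory. LICS (1991)
18. Lund, C., Fortnow, L., Karloff, H., Nisan, N.: Algebraic methods for interactive proof systems. J. ACM 39(4) (1992)
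19. MIT Hardness Group, et al.: ETH is dead, long live SH. arXiv:2611.02650 (2026)
20. Reingold, O., Rothblum, G.N., Rothblum, R.D.: Efficient batch verification for UP. CCC (2018)
21. Rothblum, G.N., Rothblum, R.D.: Batch verification and proofs of proximity with polylog overhead. TCC (2020)
22. de Alfaro, L.: Formal Verification of Probabilistic Systems. PhD thesis, Stanford University (1997)
23. Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)
24. Tarjan, R.E.: An improved algorithm for hierarchical clustering using strong components. Inf. Process. Lett. 17(1) (1983)
25. Williams, R.: Improving exhaustive search implies superpolynomial lower bounds. SIAM J. Comput. 42(3) (2013)

## A Supplementary Material for Sections 2 and 3

**Proof of Lemma 1.** Consider one chain $(F_1,E_1),\dots,(F_p,E_p)$ with $E_1\supseteq\dots\supseteq E_p$, and put $E_0=S$ and $E_{p+1}=\emptyset$. For a nonempty $C$, let $h$ be the largest index with $C\subseteq E_h$. Then $C$ satisfies the chain iff it meets $F_1\cup\dots\cup F_h$.

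Take the Streett pairs $(S\setminus E_{t+1},\,F_1\cup\dots\cup F_t)$ for $0\le t\le p$. The set $C$ meets the first component exactly when $t\ge h$, and the strongest of the resulting requirements is the one for $t=h$. So these $p+1$ pairs are equivalent to the chain. ∎

**Lemma A.1.** *A superharmonic $x$ is constant on each EC. For all states $s$ and schedulers $\mathfrak S$,*
$$x(s)\ge\sum_C\Pr\nolimits_s^{\mathfrak S}(\inf=C)\,x(C).$$

*Proof.* If a state minimizes $x$ on an EC $C$, then so do all its successors in $\mathcal G_C$. Strong connectivity gives the first claim. Along a random path, $x$ is a bounded supermartingale that almost surely equals $x(\inf)$ from some point on. Bounded convergence gives the second claim. ∎

**Proof of Lemma 2.** Let $y$ be a flow and let $Y(s)$ be the left side of (1). In state $s$, choose each action or stop with probability $y(s,\cdot)/Y(s)$, until a stop is chosen. By (1), only states with $Y(s)>0$ are reached. By (1) and induction on the horizon, the expected number of visits to $s$ is at most $Y(s)$. Hence a stop is chosen almost surely, and $(s,C)$ is chosen with probability at most $y(s,C)$. Summing (1) over $s$ shows that the numbers $y(s,C)$ add up to $1$. They are therefore exactly these probabilities.

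After choosing $(s,C)$, take an EC $D\supseteq\{s\}\cup C$. Play uniformly among the actions internal to $D$ until $C$ is reached, and then uniformly among those internal to $C$. This gives $\inf=C$ almost surely. Conditioning the next action on the visible history turns this procedure into a scheduler with the same path measure.

Conversely, given $\mathfrak S$, set $y(\mathrm{root}(C),C)=\Pr^{\mathfrak S}(\inf=C)$. By Farkas' lemma [23], (1) has a nonnegative solution in the variables $y(s,a)$ iff every superharmonic $x$ satisfies
$$x(\bar s)\ge\sum_C\Pr\nolimits^{\mathfrak S}(\inf=C)\,x(\mathrm{root}(C)).$$
This holds by Lemma A.1, since $x$ is constant on the MEC containing $C$. ∎

**Proof of Lemma 3.** Let $(x,z)$ be a bound satisfying (2), and let $\mathfrak S$ be a scheduler. By Lemma A.1,
$$\sum_i z_i\Pr\nolimits^{\mathfrak S}(\varphi_i)=\sum_C\Pr\nolimits^{\mathfrak S}(\inf=C)\,z(I(C))\le x(\bar s).$$
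Thus $\sum_i z_i(\Pr^{\mathfrak S}(\neg\varphi_i)-\lambda_i)\ge\Delta$. If all disjuncts of $\Phi$ failed, every summand would be at most $0$, and negative for each non-strict $i$ with $z_i>0$. This contradicts the condition on $\Delta$.

Now let $\mathcal M\models\Phi$. By Lemma 2, no rooted flow has $\mathrm{val}_i(y)\ge1-\lambda_i$ for all strict $i$ and $\mathrm{val}_i(y)>1-\lambda_i$ for all other $i$. Motzkin's transposition theorem [23] yields multipliers $x\in\mathbb R^S$ for (1) and $z\ge0$ for these inequalities, which satisfy the condition on $\Delta$. The columns of the actions say that $x$ is superharmonic. The columns of the stops say that $x(\mathrm{root}(C))\ge z(I(C))$, which is (2).

After scaling, $(x,z)$ solves the linear system consisting of these column inequalities and
$$z\ge0,\qquad\Delta\ge0,\qquad\Delta+\sum_{i\text{ non-strict}}z_i\ge1 .$$
Every solution has $x\ge0$, by Lemma A.1 and (2). A minimal face of the solution set contains a point whose nonzero coordinates are determined by a nonsingular square subsystem of order at most $n+k$.

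Clear denominators row by row. The rows for actions and the two rows containing $\Delta$ have $\ell_1$-norms with product $2^{O(L)}$, right sides included. Every other row has norm at most $k+1$. By Hadamard's inequality, all determinants in Cramer's rule have absolute value at most $2^{O(L)}(k+1)^{n+k}$. Multiplying by the common denominator gives an integer bound with entries of $O(L\log L)$ bits. ∎

## B Supplementary Material for Section 4

**Proof of Proposition 1.** The implication 3 ⇒ 2 is trivial.

*2 ⇒ 1.* Suppose an EC $C\subseteq U$ satisfies $T$, and let $u_t$ be its first state in the order. Then $C\subseteq X_t$. So $u_t$ has an action internal to $X_t$, and its SCC contains $C$. If $u_t\in R$ for a pair $(R,G)$, then $C$ meets $G$. Hence $u_t$ is not removable, a contradiction.

*1 ⇒ 3.* Every nonempty $X\subseteq U$ has a removable state. This is clear if some state has no internal action. Otherwise a bottom SCC of $\mathcal G_X$ is an EC. It violates some pair $(R,G)$, and its states in $R$ are removable. Removing the least removable state therefore never gets stuck, and each choice is forced.

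*Checking.* Regard all graphs $\mathcal G_{X_t}$, $1\le t\le h+1$, as graphs on $U$ in which the removed states are isolated. For a pair $(s,a)$ internal to $U$, let $\mathrm{lo}(s,a)$ be the least position of a state of $\{s\}\cup\mathrm{Post}(s,a)$. This pair contributes its edges exactly at the times $t\le\mathrm{lo}(s,a)$.

The SCCs of these nested graphs form a laminar family with at most $2h$ members. Tarjan's algorithm [24] takes a digraph with time-stamped edges and computes this family as a forest, with the times at which each member is an SCC, in time $\tilde O(m)$. It computes the SCCs at the middle time, recurses on the edges inside them for later times, and recurses on the contracted graph for earlier times.

Both conditions of Definition 1 are monotone in $t$. Let $\tau(u)$ be the first time at which one of them holds for $u$.

- Condition 1 first holds at time $1+\max_a\mathrm{lo}(u,a)$, where the empty maximum is $0$.
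- For a pair $(R,G)$, mark the members of the forest that meet $G$ in a bottom-up pass. A top-down pass finds, for each $u\in R$, the largest unmarked member containing $u$, if there is one. Condition 2 first holds for this pair when that member becomes an SCC.

This takes $O(n)$ steps per pair. An enumeration of $U$ is an elimination order iff $\tau(u_t)\le t$ for all $t$. It is canonical iff, in addition, each $u_t$ is the least $u\in X_t$ with $\tau(u)\le t$. One sweep with a priority queue checks this. ∎

## C Supplementary Material for Section 5

**Proof of Theorem 1.** *Part 1.* Soundness is the first half of Lemma 2. For completeness, its second half gives a rooted flow meeting all thresholds.

Maximize $\eta\in[0,1]$ over rooted flows with $\mathrm{val}_i(y)\ge\lambda_i+\eta$ for strict $i$ and $\mathrm{val}_i(y)\ge\lambda_i$ otherwise. The optimum is positive and is attained at a vertex $y^*$. Apart from sign constraints there are $n+k+1$ constraints, so the nonzero entries of $y^*$ have polynomial total length by Cramer's rule. Now take a vertex $y$ of the polyhedron of rooted flows with $\mathrm{val}_i(y)=\mathrm{val}_i(y^*)$ for all $i$. Its entries have polynomial length for the same reason.

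Let $S'$ be the set of states at which some action or stop has positive flow. The columns of the positive variables are linearly independent. By (1), they vanish outside the rows of $S'$ and the $k$ value rows. Hence at most $|S'|+k$ variables are positive.

Suppose $r$ roots carry a positive stop. Each of the other $|S'|-r$ states of $S'$ carries a positive action, so at most $r+k$ stops are positive. It follows that each MEC contains at most $k+1$ positive stops. List their ECs, and list once each MEC that contains one of them. Every state then lies in at most $k+2$ listed sets, and the certificate has $O(kn)$ entries.

The EC certificates and inclusions are checked with $O(km)$ operations, and the sets $I(C)$ are computed with $O(knd)$. Equations (1) and the thresholds take $O(m+k(n+k))$ operations. The total is $O(kL)$.

*Part 2.* Given a certificate and an EC $C$, choose $j$ such that $I(j)=I(C)$ and $C$ satisfies $T_j$. By Proposition 1, $C\not\subseteq U_j$. Since $x$ is constant on $C$, condition (2) holds, and Lemma 3 gives $\mathcal M\models\Phi$.

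Conversely, take the bound of Lemma 3. An EC $C$ satisfying $T_j$ has $x(C)\ge z(I(C))\ge z(I(j))$, so it is disjoint from $U_j$. Proposition 1 provides the elimination orders and the cost of checking them. ∎

**Proof of Theorem 2.** The automata are deterministic and complete. Therefore $s$ and $\pi_I(s)$ have the same actions, and $\pi_I$ maps $\mathrm{Post}(s,a)$ bijectively onto $\mathrm{Post}(\pi_I(s),a)$, preserving probabilities. In particular, projections of ECs are ECs.

*Soundness.* Let $C$ be an EC of $\mathcal M$, let $I=I(C)$, and choose $j$ with $I(j)=I$ such that $C$ satisfies $T_j$. The property $T_j$ refers only to the automata in $I$, so the EC $\pi_I(C)$ also satisfies it. By Proposition 1, some $v\in\pi_I(C)$ has $x_I(v)\ge z(I)$. Hence $x(C)\ge z(I)$, and Lemma 3 applies.

*Completeness.* Take the bound of Lemma 3. Let $I=I(j)$, let $C'$ be an EC of $\mathcal M_I$ satisfying $T_j$, and let $s$ be any state of $\mathcal M$ with $\pi_I(s)\in C'$. Starting in $s$, play uniformly among the actions that are internal to $C'$ at the projected state. Almost surely the projected path has $\inf=C'$, so the path in $\mathcal M$ satisfies $\varphi_i$ for all $i\in I$. Lemma A.1 and (2) give $x(s)\ge z(I)$. Thus $x_I\ge z(I)$ on $C'$, and Proposition 1 provides the required order.

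*Cost.* The order for $j$ has at most $\min\{n,\ n_0\prod_{i\in I(j)}a_i\}$ entries, and
$$\sum_j\prod_{i\in I(j)}a_i=\prod_i(1+w_ia_i).$$
The checker computes each $x_I$ with $I\ne[k]$ by one scan of some $x_{I\cup\{i\}}$ with $i\notin I$. Each vector is scanned at most $k\le d$ times. The MDP $\mathcal M_I$ has at most $m_0\prod_{i\in I}a_i$ transitions, so Proposition 1 gives the stated number of operations. ∎

**Proof of Theorem 3.** For a word length $q$, choose $r$ maximizing $\binom qr w^r$, and let $t=\lfloor\log_2(\binom qr w^r)\rfloor$. We have $\binom qr w^r\ge(1+w)^q/(q+1)$. So we can fix a constant $q$ with $t\ge1$ and
$$(1-\gamma)\,q\log_2(1+w)\le(1-\gamma/2)\,t .$$
Assign to the strings $\alpha\in\{0,1\}^t$ distinct words $\mathrm{code}(\alpha)\in\{0,\dots,w\}^{\mathbb Z_q}$, each with exactly $r$ nonzero letters.

*The MDP.* Given a circuit, push its negations to the inputs. Split the inputs into $B=\lceil N/t\rceil$ blocks of size $t$, adding dummy inputs if necessary. Create the following states.

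- Each block $b$ and $\alpha\in\{0,1\}^t$ has an *assignment state* $(b,\alpha)$, which moves to a state $\mathit{top}$.
- Each block has a state in which the scheduler chooses one of the block's assignment states.
- Each literal has a state in which the scheduler chooses an assignment state of its block that makes it true.
- At an OR gate the scheduler chooses an input. An AND gate moves to a uniformly random input.
- The state $\mathit{top}$ moves uniformly to the output gate or to one of the block states.

Take $q$ copies, indexed by $c\in\mathbb Z_q$, and an initial state that moves uniformly to their states $\mathit{top}$.

*The query.* For $b\in[B]$, $i\in\mathbb Z_q$ and $v\in[w]$, let $E_{b,i,v}$ contain all states except, in each copy $c$, the states $(b,\alpha)$ with $\mathrm{code}(\alpha)_{i+c}\ne v$. Let $\varphi_{b,i}$ be the Rabin property with the pairs $(S,E_{b,i,v})$, $v\in[w]$. There are $k=Bq$ objectives. The query is
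$$\forall\mathfrak S.\bigvee_{b,i}\Pr\nolimits^{\mathfrak S}(\neg\varphi_{b,i})>1-r/q .$$

*Correctness.* Every EC $C$ lies in one copy $c$ and contains $\mathit{top}$, because every cycle does. So it contains the output gate and an assignment state of every block. It satisfies $\varphi_{b,i}$ iff the code words of all its assignment states in block $b$ have the same nonzero letter at position $i+c$. For each $b$ this holds for at most $r$ values of $i$. It holds for exactly $r$ values only if $C$ has a single assignment state in block $b$.

If $C$ satisfies $Br$ objectives, it therefore determines one assignment of all inputs. By induction from the literals, every gate in $C$ is true under this assignment, including the output. For an unsatisfiable circuit, every scheduler thus has $\sum_{b,i}\Pr^{\mathfrak S}(\varphi_{b,i})\le Br-1$. Some summand is below $r/q$, and the query holds.

For a satisfiable circuit, fix a satisfying assignment. Let the scheduler choose only true inputs at OR gates, and only the assignment states of this assignment. Each $\varphi_{b,i}$ then holds almost surely in $r$ copies and fails almost surely in the others. So the query fails.

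The instance has polynomial size, and
$$(1+w)^{(1-\gamma)k}\le2^{(1-\gamma/2)tB}=O\bigl(2^{(1-\gamma/2)N}\bigr).$$
Guessing the parts of a certificate that the checker reads gives the claimed algorithm. ∎

## D Supplementary Material for Section 6

### D.1 Proof of Lemma 4

Notation in this subsection is local. Put $\kappa=8\ell$, and let $b$ be least with $2^b\ge64\kappa^2\ell$. Let $\mathbb F$ be a field of characteristic $2$ and size $2^{O(\ell)}$ with $|\mathbb F|\ge\max(2^\ell,K\ell^3)$, for a sufficiently large constant $K$. Such a field can be constructed in time $\mathrm{poly}(\ell)$. All random choices are uniform, and the checker rejects as soon as a test fails.

We use two standard facts.

- A nonzero polynomial of total degree $D$ vanishes at a random point with probability at most $D/|\mathbb F|$.
- The sum-check protocol [18] reduces a claim on $\sum_{u\in\{0,1\}^t}f(u)$ to a claim on $f$ at a random point, in $t$ rounds. Suppose $f$ has degree at most $3$ in each variable and the first claim is false. Then, except with probability $3t/|\mathbb F|$, the checker rejects or the second claim is false.

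**Tables and checksums.** Describe the $g$ wire values of $\Gamma$ by a vector $\omega\in\mathbb F^g$. There are $O(g)$ polynomials $Q_\nu(j,\omega)$ of degree at most $2$, each with a constant number of terms, whose vanishing says the following: the index wires equal $j$, the witness wires are Boolean, the gates are correct, and the output is $1$. For each $j\in\mathbb F_2^\ell$ they have at most one common zero $\omega$.

A *table* of dimension $t\le\ell$ is a map $V:\mathbb F_2^t\to\mathbb F^g$. Its *weight* is its number of nonzero rows, and the *distance* of two tables is the weight of their difference. Its multilinear extension is
$$\widetilde V(r)=\sum_u\mathrm{eq}(r,u)V(u),\qquad\mathrm{eq}(r,u)=\prod_i\bigl(r_iu_i+(1-r_i)(1-u_i)\bigr).$$
Fix $\beta_1,\dots,\beta_\ell\in\mathbb F$ linearly independent over $\mathbb F_2$, and put $\hat u=\sum_iu_i\beta_i$. With $0^0=1$, the *checksum* of $V$ is
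$$\mathrm{chk}(V)=\Bigl(\sum_u\hat u^{\,p}\,V(u)\Bigr)_{0\le p<5\kappa}.$$
It is linear in $V$ and has two further properties.

**(C1)** Tables with equal checksums and distance at most $5\kappa$ are equal. This holds because Vandermonde matrices are nonsingular.

**(C2)** For $\beta\in\mathbb F$, the binomial theorem gives a linear map $\Theta_\beta$ that turns the sums $\sum_u\hat u^pV(u)$ into the sums $\sum_u(\hat u+\beta)^pV(u)$. This map is its own inverse. For $h\in\mathbb F_2^t$, the shifted table $V^h(u)=V(u+h)$ has checksum $\Theta_{\hat h}\,\mathrm{chk}(V)$ and extension $r\mapsto\widetilde V(r+h)$.

**Assertions.** An *assertion* of dimension $t$ is a triple $(A,r,v)$, where $A:\mathbb F_2^t\to\mathbb F_2^\ell$ is affine, $r\in\mathbb F^t$ and $v\in\mathbb F^g$. It is *true* if some table $U$ satisfies
$$Q_\nu(Au,U(u))=0\ \text{ for all }u,\nu,\qquad\widetilde U(r)=v.\tag{3}$$
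Initially $t=\ell$, $A$ is the identity, $r=0$, and the prover supplies $v$. If some $j$ has no witness, this assertion is false for every $v$.

If $t\le b$, the prover sends $U$, which has $O(\ell^3)$ rows, and the checker tests (3). Otherwise the following *phase* produces an assertion of dimension $t-1$. We describe the honest messages.

*Step 1 (checksum and sum-check).* The prover sends $\sigma=\mathrm{chk}(U)$. The checker then picks $\rho\in\mathbb F^t$, coefficients $\mu_\nu\in\mathbb F$ and $\mu'\in\mathbb F^g$. They run sum-check on
$$\sum_{u\in\mathbb F_2^t}\Bigl(\mathrm{eq}(\rho,u)\sum_\nu\mu_\nu Q_\nu\bigl(Au,\widetilde U(u)\bigr)+\mathrm{eq}(r,u)\,\langle\mu',\widetilde U(u)\rangle\Bigr)=\langle\mu',v\rangle.\tag{4}$$
Since $\mathbb F$ has characteristic $2$, $A$ extends to an affine map over $\mathbb F$, and the summand has degree at most $3$ in each variable. At the final point $r'$ the prover sends $v'=\widetilde U(r')$, which the checker uses for the last test of sum-check. Replace $(r,v)$ by $(r',v')$ and put $V=U$.

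*Step 2 (folding).* Repeat the following for $i=t,t-1,\dots,b+1$. The current table $V$ has dimension $i$. Write $r=(r^\circ,r_i)$ and $V_e(u)=V(u,e)$ for $e\in\{0,1\}$.

(a) The prover sends $\sigma_e=\mathrm{chk}(V_e)$ and $v_e=\widetilde{V_e}(r^\circ)$ for both $e$. The checker tests
$$\sigma=\sigma_0+\Theta_{\beta_i}\sigma_1,\qquad v=(1-r_i)v_0+r_iv_1,$$
and picks $h\in\mathbb F_2^{i-1}$.

(b) The prover sends the vector-valued polynomials
$$f_0(\theta)=\widetilde{V_0}(r^\circ+\theta h),\qquad f_1(\theta)=\widetilde{V_1^h}(r^\circ+\theta h)$$
of degree less than $i$. The checker tests $f_0(0)=v_0$ and $f_1(1)=v_1$, and picks $\theta,c\in\mathbb F$.

(c) The next table and triple are
$$V^+=(1-c)V_0+cV_1^h,\qquad\sigma^+=(1-c)\sigma_0+c\,\Theta_{\hat h}\sigma_1,$$
$$r^+=r^\circ+\theta h,\qquad v^+=(1-c)f_0(\theta)+cf_1(\theta).$$
The checker stores only the triple.

Let $h_i$ and $c_i$ be the choices made in dimension $i$, and put $\mathbf c=(c_{b+1},\dots,c_t)$. Unwinding (c), the table left after Step 2 is
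$$V(u)=\sum_{e\in\mathbb F_2^{t-b}}\mathrm{eq}(\mathbf c,e)\,U(\Lambda(u,e)),\qquad\Lambda(u,e)=u+\sum_{i=b+1}^te_i\,(h_i,1),\tag{5}$$
where shorter vectors are padded with zeros.

*Step 3 (halving).* The prover sends the whole table of dimension $b$; call the message $V'$. The checker tests $\mathrm{chk}(V')=\sigma$ and $\widetilde{V'}(r)=v$. It picks an affine hyperplane of $\mathbb F_2^b$, takes an affine parametrization $H:\mathbb F_2^{b-1}\to\mathbb F_2^b$ of it, and picks $\zeta\in\mathbb F^{b-1}$. With $A'(u,e)=\Lambda(Hu,e)$, the new assertion is
$$\bigl(A\circ A',\ (\zeta,\mathbf c),\ \widetilde{V'\circ H}(\zeta)\bigr).$$

**Completeness and cost.** Honest messages pass all tests. By (5), the table $U\circ A'$ satisfies the new assertion.

There are at most $\ell$ phases with $O(\ell)$ rounds each. Every message and test involves $g\cdot\mathrm{poly}(\ell)$ field elements and field operations. During sum-check the prover keeps the table of $\widetilde U$ with the challenges so far substituted, and this table halves in each round. Each checksum, evaluation and fold is a pass over a table, and $f_0,f_1$ are obtained by interpolation. A phase thus costs the prover $2^tg\cdot\mathrm{poly}(\ell)$ field operations.

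**Soundness.** Suppose a phase starts with a false assertion. Let $U^*(u)$ be the common zero of the polynomials $Q_\nu(Au,\cdot)$ if there is one, and $0$ otherwise. From now on, $V$ denotes the table obtained by applying the folds (c) to $U^*$.

Call a triple $(\sigma,r,v)$ *far from $V$* if no table within distance $\kappa$ of $V$ has both checksum $\sigma$ and value $v$ at $r$. We show that, up to a small error, the checker rejects or the current triple stays far from the current table.

*Step 1.* By (C1), at most one table $U'$ within distance $\kappa$ of $U^*$ has checksum $\sigma$. If there is none, the triple is far. Otherwise $U'$ is fixed before the challenges, and it violates (3). The difference of the two sides of (4), taken for $U'$, is then a nonzero polynomial in $(\rho,\mu,\mu')$ of degree at most $t+1$. So, except with probability $(4t+1)/|\mathbb F|$, the checker rejects or $v'\ne\widetilde{U'}(r')$. In the latter case the new triple is far from $U^*$.

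*Step 2.* Let $(\sigma,r,v)$ be far from $V$, assume that the tests pass, and put $\delta_e=\sigma_e-\mathrm{chk}(V_e)$. Then
$$\sigma^+-\mathrm{chk}(V^+)=(1-c)\delta_0+c\,\Theta_{\hat h}\delta_1.\tag{6}$$

*Case 1: some $\delta_e$ is not the checksum of a table of weight at most $2\kappa$.* Fix $h$. Suppose (6) were the checksum of a table of weight at most $\kappa$ for two different values of $c$. Solving the two linear equations would express both $\delta_0$ and $\Theta_{\hat h}\delta_1$ as checksums of tables of weight at most $2\kappa$. By (C2) the same would hold for $\delta_1$, a contradiction. So the new triple is far from $V^+$ for all but at most one $c$.

*Case 2: $\delta_e=\mathrm{chk}(E_e)$ for tables $E_0,E_1$ of weight at most $2\kappa$.* These tables are fixed before $h$ is chosen. The supports of $E_0$ and $E_1^h$ intersect with probability at most $4\kappa^2/2^{i-1}$. Assume that they are disjoint and that $c\notin\{0,1\}$. Then the weight of
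$$E=(1-c)E_0+cE_1^h$$
is the sum of the weights of $E_0$ and $E_1$, and hence at most $4\kappa$. By (6) and (C1), a table within distance $\kappa$ of $V^+$ with checksum $\sigma^+$ must equal $V^++E$. If $E$ has weight greater than $\kappa$, there is no such table and the new triple is far.

Otherwise, the table with halves $V_0+E_0$ and $V_1+E_1$ is within distance $\kappa$ of $V$ and has checksum $\sigma$. Its value at $r$ therefore differs from $v$. So for some $e$, the value of $V_e+E_e$ at $r^\circ$ differs from $v_e$. By the tests in (b), the pair $(f_0,f_1)$ differs from the pair of line restrictions of $V_0+E_0$ and $(V_1+E_1)^h$. Consequently, some coordinate of
$$v^+-\widetilde{(V^++E)}(r^+)$$
is a nonzero polynomial in $(\theta,c)$ of degree at most $i$. It vanishes with probability at most $i/|\mathbb F|$. If it does not vanish, the new triple is far.

*Step 3.* If the final triple is far and $V'$ passes the tests, then $V'$ and $V$ differ on a set $Z$ of more than $\kappa$ rows. The affine hull of $Z$ has dimension greater than $\log_2\kappa$. So a random affine function on $\mathbb F_2^b$ equals $1$ on all of $Z$ with probability less than $1/(2\kappa)$. Conditioning on the function being nonconstant at most doubles this probability. Hence the hyperplane misses $Z$ with probability less than $1/\kappa$.

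If the hyperplane meets $Z$, then $\widetilde{V'\circ H}(\zeta)\ne\widetilde{V\circ H}(\zeta)$, except with probability $b/|\mathbb F|$. The new assertion is then false. Indeed, by uniqueness of witnesses, a table satisfying its constraints must equal $U^*\circ A'$. By (5), the value of that table at $(\zeta,\mathbf c)$ is $\widetilde{V\circ H}(\zeta)$.

*Total error.* A phase turns a false assertion into a true one with probability at most
$$\frac1\kappa+\frac{8\kappa^2}{2^b}+\frac{O(\ell^2)}{|\mathbb F|}.$$
Over at most $\ell$ phases this sums to at most $\frac18+\frac18+\frac14=\frac12$. A false assertion of dimension at most $b$ is always rejected. ∎

### D.2 Proof of Theorem 4

**The circuit.** Let $\ell=\lceil\log_2W\rceil=O(k\log L)$. Consider a deterministic program whose fixed data are the graph of $\mathcal M$ with its actions, the Streett pairs, $z$, the sets $I_s$ and the sorted list of states. Its inputs are an $\ell$-bit index and a sequence of states, padded with zeros to length $n$. It proceeds as follows.

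1. Reduce the index modulo $W$ and decode it as a selection $j$.
2. Find $U'_j$ by binary search in the sorted list. This needs $O(\log 2n)$ subset sums of $k$ integers with $O(L\log L)$ bits.
3. Accept iff the sequence is correctly padded and is a canonical elimination order for $(U'_j,T_j)$.

By Proposition 1, the program runs in time $L\cdot\mathrm{poly}(k,\log L)$ and accepts at most one sequence for each index.

We turn it into a circuit by the sorting technique of Gurevich and Shelah [15]. Clock the program, treat the initial memory as a sequence of writes, and add dummy accesses so that each step makes one read and one write. The value returned by each read becomes an additional witness input. The circuit simulates the registers and sorts all accesses by address and time with a sorting network. It verifies that each read returns the value of the preceding access to the same address, or $0$ if there is none, and that the program accepts.

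By induction on time, these tests force the read values of the real execution. So the circuit has size $g=L\cdot\mathrm{poly}(k,\log L)$ and at most one witness for each index. It can be built within the same time bound. Step 2 of Definition 4 is Lemma 4 applied to this circuit.

**Completeness.** Let $\mathcal M\models\Phi$ and take the bound of Lemma 3. For each $s$, let $I_s$ maximize $z(I)$ among the sets $I\subseteq[k]$ with $z(I)\le x(s)$. The empty set is one such set. Then $z(I_s)<z(I)$ iff $x(s)<z(I)$, so $U'_j=U_j$ for all $j$. By the proof of Theorem 1 and by Proposition 1, every selection has a canonical elimination order. The checker therefore accepts with probability $1$.

**Soundness.** Let $\mathcal M\not\models\Phi$, and suppose that the first message passes the tests. By Lemma 3, some EC $C$ has $x(C)<z(I(C))$. Choose $j$ such that $I(j)=I(C)$ and $C$ satisfies $T_j$. Every $s\in C$ has $z(I_s)\le x(s)<z(I(j))$, so $C\subseteq U'_j$. By Proposition 1, the index of $j$ has no witness. By Lemma 4, the checker rejects with probability at least $1/2$.

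**Cost.** Step 1 takes $O(m+nk+n\log n)=\tilde O(L)$ operations. The bounds for Step 2 follow from Lemma 4 with the above values of $g$ and $\ell$. The prover obtains the witness for each index by running the program on the canonical order, and there are $2^\ell<2W$ indices. ∎
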